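\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\begin{document}
\title[Uncertain actuation delay limits disturbance rejection]{Uncertain actuation delay limits disturbance rejection near the minimum time headway in linearly controlled vehicle platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooperative adaptive cruise control (CACC) can make a platoon string stable for every actuation delay in $(0,\tau_0]$ at any time headway $h>\tau_0$, as shown by Ma, Pagilla and Darbha. Their feedback gains vanish as $h\downarrow\tau_0$, so that a small disturbance produces a large spacing error. We determine how much of this loss is unavoidable. We consider identical vehicles with a common constant delay and identical linear time-invariant controllers that use the measured motion of the ego vehicle and of $r$ predecessors. Let $\Gamma$ be the worst-case $L_2$ gain from a disturbance acceleration on a vehicle to its own spacing error. For each fixed $r$, the infimum of $\Gamma$ over controllers that are internally and string stable for all delays in $(0,\tau_0]$ is asymptotic to $\tau_0^3/(6(rh-\tau_0))$ as $h\downarrow\tau_0/r$. For $r=1$, the gains of Ma, Pagilla and Darbha give $\Gamma\ge\tau_0h^3/(h-\tau_0)^2$, the best constant gains in their control law give $\Gamma\sim\frac34\tau_0^{7/2}(h-\tau_0)^{-3/2}$, and replacing two gains by stable filters attains the optimal asymptotics. The divergence is caused by the uncertainty in the delay: for $r=1$, delays in $[\tau_1,\tau_0]$ and $\tau_0<h\le2\tau_0$, the infimum is within absolute constant factors of $\tau_0^2(h-\tau_1)/(h-\tau_0)$, which stays bounded when the delay is known.
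\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Vehicle platooning aims to raise road capacity by letting automated vehicles follow each other closely. Adaptive cruise control (ACC) relies on the measured distance and speed of the vehicle ahead. Cooperative adaptive cruise control (CACC) adds its communicated acceleration, and CACC+ uses the motion of several predecessors. Under the constant time headway policy (CTHP), the desired gap grows with speed at a rate $h$, the time headway. A design must be internally stable, and it must be string stable, so that errors do not grow along the platoon. It must also hold the gap against road grade, wind and similar disturbances.

Several limits on these objectives are known. Seiler, Pant and Hedrick~\cite{SPH} and Middleton and Braslavsky~\cite{MB} used Bode-type integrals to show that disturbances are amplified when the headway is zero or too small. Klinge and Middleton~\cite{KM} computed the infimal string stable headway of a given loop. Farnam and Sarlette~\cite{FS} and Pates and Yamamoto~\cite{PY} bounded disturbance responses as the platoon grows, and Somarakis, Ghaedsharaf and Motee~\cite{SGM} studied limits that a delay places on the risk of collision.

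For a first-order actuation lag bounded by $\tau_0$, Darbha, Konduri and Pagilla~\cite{DKP} found the minimum employable headway $2\tau_0/(1+k_a)$, where $k_a<1$ is the acceleration feedforward gain. A known pure delay can be compensated by a predictor~\cite{BRP}. The work closest to ours is that of Ma, Pagilla and Darbha~\cite{MPD}, who treat a pure delay known only to lie in $(0,\tau_0]$. They give a region of gains that ensures internal and string stability whenever $h>2\tau_0/(1+k_a)$, so every $h>\tau_0$ can be employed. Their proof of internal stability uses the fact that the position gain is small in this region, $k_p\tau_0^2<4/27$. We will see that $4/27$ is the maximum over $h$ of the sharper bound $k_p\tau_0^2\le\tau_0(h-\tau_0)^2/h^3$. The feedback therefore disappears as the headway approaches its limit. We know of no earlier result that decides whether a better controller can avoid this.

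Our contribution is to answer this question for identical vehicles under identical linear time-invariant controllers that use measured motion. Let $\Gamma$ be the worst-case $L_2$ gain from a disturbance on a vehicle to its own spacing error. For one predecessor and delays in $(0,\tau_0]$, we prove the following about the infimum of $\Gamma$ under robust internal and string stability, where $\sim$ refers to $h\downarrow\tau_0$.
\begin{enumerate}[(1)]
\item In the gain region of~\cite{MPD}, it is at least $\tau_0h^3/(h-\tau_0)^2$.
\item Over all constant gains in the law of~\cite{MPD}, it is $\sim\frac34\tau_0^{7/2}(h-\tau_0)^{-3/2}$.
\item Over all controllers in the linear class of Section~\ref{sec:prelim}, it is $\sim\tau_0^3/(6(h-\tau_0))$. The class allows any order, integral action and predictors.
\end{enumerate}
Statement (3) extends to any fixed number $r$ of predecessors, with $rh$ in place of $h$ and the same constant. For one predecessor, delays in $[\tau_1,\tau_0]$ and $\tau_0<h\le2\tau_0$, the infimum is of order $\tau_0^2(h-\tau_1)/(h-\tau_0)$. Thus knowing the delay does not lower the limiting headway, but it removes the divergence of $\Gamma$.

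Three tools come from earlier work. Testing a robust controller against an all-pass factor that imitates a frequency-dependent delay is the method of Middleton and Miller~\cite{MM} for the delay margin. Our extremal low-frequency response is the wave transfer function of a mass--spring chain, which we approximate by a continued fraction as in Martinec et al.~\cite{MHHS}. The CACC+ argument uses Laguerre's polar derivative~\cite{Marden}.

Section~\ref{sec:prelim} sets up the model and definitions. Section~\ref{sec:main} contains the main results, Section~\ref{sec:disc} discusses them, and Section~\ref{sec:concl} concludes. Three proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Vehicle string model}
We use the model of~\cite{MPD} with a disturbance acceleration $w_i$ added:
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad a_i(t)=u_i(t-\tau)+w_i(t).
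\end{equation}
The delay $\tau$ is constant and common to all vehicles. It is known only that
\[
\tau\in\I:=[\tau_1,\tau_0]\setminus\{0\},\qquad 0\le\tau_1\le\tau_0,\quad\tau_0>0.
\]
The setting of~\cite{MPD} is $\tau_1=0$. The spacing error is $\delta_i=x_i-x_{i-1}+d+hv_i$, where $d$ is the standstill gap, and the ACC/CACC law of~\cite{MPD} is
\begin{equation}\label{eq:law}
u_i=k_aa_{i-1}-k_v(v_i-v_{i-1})-k_p\delta_i,\qquad k_a\ge0,\quad k_v,k_p>0.
\end{equation}

Write $\Cp$ and $\Cb$ for the open and closed right half-planes, and let a hat denote the Laplace transform of a deviation from steady motion. A \emph{linear controller with $r$ predecessors} is a law
\begin{equation}\label{eq:general}
\hat u_i=\sum_{l=1}^rF_l(s)\hat x_{i-l}-K(s)\hat x_i,\qquad i\ge r,
\end{equation}
where $K$ and $F_l$ are meromorphic near $\Cb$, are real on the real axis, and satisfy
\begin{equation}\label{eq:growth}
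\limsup|K(s)/s^2|<1,\qquad F_l(s)=O(s^2)\qquad\text{as }|s|\to\infty\text{ in }\Cb.
\end{equation}
This allows proper filters, stable or not, on all positions and velocities and on the accelerations of predecessors. It also allows communication delays, and predictors driven by the past inputs of the ego vehicle. It does not allow the use of the \emph{commanded} inputs $u_{i-l}$ of predecessors. The law~\eqref{eq:law} has
\[
F_1=k_as^2+k_vs+k_p,\qquad K=\gamma s+k_p,\qquad\gamma=k_v+hk_p.
\]
The closed loop is $\hat x_i=\sum_lH_l(s;\tau)\hat x_{i-l}+G_\tau(s)\hat w_i$, where
\[
D_\tau=s^2+Ke^{-\tau s},\qquad G_\tau=1/D_\tau,\qquad H_l(s;\tau)=e^{-\tau s}F_lG_\tau.
\]
Without disturbances, the same functions $H_l$ propagate the spacing errors.

\subsection{Definitions and background results}

\begin{definition}
A linear controller is \emph{admissible at headway $h>0$} if the following hold for every $\tau\in\I$.
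\begin{enumerate}[(A1)]
\item Internal stability: $G_\tau$ and all $H_l(\cdot\,;\tau)$ have no poles in $\Cb$.
\item CTHP: $\sum_le^{lhs}H_l(s;\tau)=1+O(s^2)$ as $s\to0$, and $\sum_llH_l(0;\tau)\ne0$.
\item String stability: for every real $\omega$, all roots of $z^r-\sum_lH_l(j\omega;\tau)z^{r-l}$ satisfy $|z|\le1$.
\end{enumerate}
\end{definition}

The first part of (A2) says that zero spacing errors form an equilibrium at every constant speed. The second part ensures that this determines $h$, and it is automatic for $r=1$. Condition (A3) is the criterion of~\cite{DKP}. For $r=1$ it reads $\|H_1\|_\infty\le1$. In general it follows from the condition $\sum_l\|H_l\|_\infty\le1$ used in~\cite{MPD}.

\begin{definition}
The \emph{disturbance gain} of an admissible controller is the worst-case $L_2$ gain from $w_i$ to $\delta_i$,
\[
\Gamma=\sup_{\tau\in\I}\|(1+hs)G_\tau(s)\|_\infty.
\]
Its infimum over all linear controllers with $r$ predecessors that are admissible at headway $h$ is denoted by $\Gamma_r^*(h)$.
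\end{definition}

We often use the maximum principle: a bounded analytic function on $\Cb$ is bounded by its supremum on the imaginary axis. In particular, $|G_\tau|\le\Gamma$ on $\Cb$. A function $Z$ is \emph{positive real} if it is analytic on $\Cp$, real on $(0,\infty)$, and $\Re Z\ge0$.

\begin{lemma}[\cite{Cauer}]\label{lem:pr}
Every positive real function has the form
\[
Z(s)=as+\int_{[0,\infty)}\frac{s\,d\mu(y)}{s^2+y},
\]
where $a\ge0$ and $\mu$ is a nonnegative measure with $\int(1+y)^{-1}d\mu<\infty$.
\end{lemma}

The lemma has two immediate consequences. The second uses the inequality $|s^2+y|\ge y\Re s/|s|$.
\begin{enumerate}[(P1)]
\item On $(0,\infty)$, $sZ(s)$ is nondecreasing and $Z(s)/s$ is nonincreasing.
\item If $Z(s)/s\to\eta<\infty$ as $s\downarrow0$, then $|Z(s)|\le\eta|s|^2/\Re s$ on $\Cp$.
\end{enumerate}

\section{Main Results}\label{sec:main}

Theorems are stated in physical units. In lemmas and proofs we take $\tau_0$ as the unit of time, so that $\Gamma$ is measured in units of $\tau_0^2$, and we write
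\[
\eta=rh-1,\qquad c=\frac{1-\tau_1^3}{12},\qquad G=G_1,\qquad T=1-s^2G=Ke^{-s}G.
\]

\subsection{Linear control with one predecessor}

\subsubsection{Lower bound analysis}
For $0\le t\le1$ define
\[
Y_t(s)=\tanh\frac{ts}2+\frac{(1-t)s}2,\qquad
W_t=\frac{1-Y_t}{1+Y_t}=\frac{4e^{-ts}-(1-t)s(1+e^{-ts})}{4+(1-t)s(1+e^{-ts})}.
\]
Then $W_1=e^{-s}$, and $W_0=(2-s)/(2+s)$ is its Pad\'e approximant. The last denominator has no zeros in $\Cb$, because $\Re Y_t\ge0$ wherever $e^{-ts}\ne-1$. Hence $W_t$ is analytic on $\Cb$ and jointly continuous in $(t,s)$. It satisfies $|W_t|<1$ on $\Cp$ and $|W_t|=1$ on the imaginary axis. Expanding $-\log W_t=2\operatorname{artanh}Y_t$ at the origin gives
\begin{equation}\label{eq:Wexp}
W_{\tau_1}(s)e^s=1-cs^3+O(s^5).
\end{equation}
We call $W_{\tau_1}$ and the delays $e^{-\tau s}$, $\tau\in\I$, the \emph{test actuators}. The next lemma holds for every $r$. It shows that a controller which tolerates all delays in $\I$ also tolerates $W_{\tau_1}$.

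\begin{lemma}\label{lem:test}
For an admissible controller and a test actuator $W$, the function
\[
R_W=1+T(We^s-1)=\frac{s^2+KW}{s^2+Ke^{-s}}
\]
is analytic and has no zeros on $\Cb$. The functions $Q_l^W=F_l/(s^2+KW)$ are bounded and analytic on $\Cb$, and (A3) holds with $WQ_l^W$ in place of $H_l$.
\end{lemma}

\begin{proof}
By (A1), $R_W$ is analytic. If $W=e^{-\tau s}$ with $\tau\in\I$, then
\[
1/R_W=1+(1-s^2G_\tau)(e^{(\tau-1)s}-1)
\]
is also analytic, so $R_W$ has no zeros.

Now let $t\in[\tau_1,1]$ and $\omega>0$. We claim that $W_t(j\omega)=e^{-j\tau\omega}$ for some $\tau\in\I$. If $\cos(t\omega/2)=0$, take $\tau=t$. Otherwise we must solve
\[
\tan(\tau\omega/2)=\tan(t\omega/2)+(1-t)\omega/2.
\]
As $\tau$ increases from $t$, the left side grows at rate at least $\omega/2$ until it reaches $+\infty$. So there is a solution in $[t,1]$, and it is positive. The claim is trivial for $\omega=0$ and follows by conjugation for $\omega<0$.

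Consequently $R_{W_t}$ has no zeros on the imaginary axis. By~\eqref{eq:growth}, it has none in $\Cb$ outside a half-disc that does not depend on $t$. Since $R_{W_1}=1$, the argument principle and continuity in $t$ show that it has none inside.

For every test actuator, $Q_l^W=F_lG/R_W$ is therefore analytic, and it is bounded by~\eqref{eq:growth}. At each frequency, the numbers $WQ_l^W$ equal $H_l(j\omega;\tau)$ for a single $\tau\in\I$, which gives (A3).
\end{proof}

\begin{theorem}\label{thm:lower}
Let $r=1$. Every admissible linear controller with $\Gamma<\infty$ satisfies
\begin{equation}\label{eq:finite}
\Gamma\ge\frac{\tau_0^2}4,\qquad(h-\tau_0)\Gamma\ge\frac{\tau_0^3-\tau_1^3}{60}.
\end{equation}
Moreover, for fixed $\tau_0$ and $\tau_1$,
\begin{equation}\label{eq:liminf}
\liminf_{h\downarrow\tau_0}\,(h-\tau_0)\Gamma_1^*(h)\ge\frac{\tau_0^3-\tau_1^3}6.
\end{equation}
\end{theorem}

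\begin{proof}
\textbf{Step 1:} We first derive an inequality that does not involve the feedforward term $F_1$.

By Lemma~\ref{lem:test} and the maximum principle, $|Q_1^W|\le1$ on $\Cb$ for every test actuator. In particular, $Q=F_1G$ satisfies $|Q|\le1$, so $1-Q$ is positive real. By (A2), $Q=1-\eta s+O(s^2)$, whence $\eta\ge0$. Since $Q=Q_1^WR_W$, property (P2) gives
\begin{equation}\label{eq:key}
\bigl|1+T(s)(W(s)e^s-1)\bigr|\ge|Q(s)|\ge1-\frac{\eta|s|^2}{\Re s},\qquad s\in\Cp.
\end{equation}
On the positive axis $R_W$ is positive, since it has no zeros and $R_W(0)=1$. Thus
\begin{equation}\label{eq:keyreal}
T(s)\bigl(1-W_{\tau_1}(s)e^s\bigr)\le\eta s,\qquad s>0.
\end{equation}

\step2 We prove~\eqref{eq:finite}.

The function $e^sT=KG$ is bounded and analytic, and its modulus on the axis is at most $1+\Gamma\omega^2$. The maximum principle gives $e^sT(s)\le(1+\sqrt\Gamma s)^2$ for $s>0$. As $T=1+O(s^2)$, comparing first-order terms gives $\Gamma\ge1/4$.

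For $0<s<2$ we have $Y_1\le Y_{\tau_1}<1$. By concavity of $\tanh$,
\[
Y_{\tau_1}-Y_1=\frac s2\int_{\tau_1}^1\tanh^2\frac{ts}2\,dt\ge2csY_1^2,
\]
and therefore
\[
-\log(W_{\tau_1}e^s)=\int_{Y_1}^{Y_{\tau_1}}\frac{2\,dY}{1-Y^2}\ge4cs\sinh^2\frac s2\ge cs^3.
\]
Take $s=(2\Gamma)^{-1/2}\le\sqrt2$. Then $T(s)\ge1/2$ and $cs^3\le1/4$, so that $1-W_{\tau_1}e^s\ge\frac45cs^3$. Substitution into~\eqref{eq:keyreal} yields $\eta\Gamma\ge c/5$.

\step3 To prove~\eqref{eq:liminf}, we pass to a limit at frequencies of order $\sqrt\eta$.

We may assume that $\tau_1<1$. Take a sequence of admissible controllers with $\eta\downarrow0$ and $\eta\Gamma\to\beta<\infty$. We must show that $\beta\ge2c$. By Montel's theorem, along a subsequence,
\begin{equation}\label{eq:limit}
\eta G(\sqrt\eta\,p)\to g(p)\ \text{ locally uniformly on }\Cp,\qquad|g|\le\beta.
\end{equation}
Then $T(\sqrt\eta\,p)\to\Theta(p):=1-p^2g(p)$.

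Put $s=\sqrt\eta\,p$ in~\eqref{eq:key}. For $W=e^{-\tau s}$ with a fixed $\tau<1$ in $\I$, we obtain
\[
\bigl|1+(1-\tau)\sqrt\eta\,(p\Theta(p)+o(1))\bigr|\ge1-O(\eta^{3/2}).
\]
Hence $p\Theta(p)$ is positive real. For $W=W_{\tau_1}$ and $p>0$, the expansion~\eqref{eq:Wexp} gives
\[
\bigl|1-c\eta^{3/2}(p^3\Theta(p)+o(1))\bigr|\ge1-\eta^{3/2}p.
\]
Hence $p^2\Theta(p)\le1/c$. By Lemma~\ref{lem:pr},
\[
\Theta(p)=\int\frac{d\mu(y)}{p^2+y},\qquad\lambda:=\int d\mu\le\frac1c.
\]
As $g$ is bounded, $\Theta(0+)=1$, that is, $\int y^{-1}d\mu=1$. It follows that
\begin{equation}\label{eq:grep}
g(p)=\int\frac{d\mu(y)}{y(p^2+y)},\qquad
\frac1{g(p)}=\frac{p^2}{1-\Theta(p)}=p^2+\lambda+o(1)\quad(p\to+\infty).
\end{equation}

\step4 We show that $\lambda\beta\ge2$.

By~\eqref{eq:grep}, $g$ is positive for real $p$ and nonreal for all other $p\in\Cp$. So $\beta>0$, and $g$ has an analytic square root with positive real part. The function $Z=g^{-1/2}-g^{1/2}/\beta$ is positive real, because
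\[
\Re Z=\Bigl(\frac1{|g|}-\frac1\beta\Bigr)\Re g^{1/2}\ge0.
\]
Also $Z(p)/p\to1$ as $p\to+\infty$, so (P1) gives $Z(p)\ge p$ for $p>0$. Hence
\[
0\le Z(p)^2-p^2=\frac1{g(p)}-p^2-\frac2\beta+\frac{g(p)}{\beta^2}\longrightarrow\lambda-\frac2\beta\qquad(p\to+\infty).
\]
Therefore $\beta\ge2/\lambda\ge2c$.
\end{proof}

\subsubsection{Controller construction}

\begin{theorem}\label{thm:upper}
Let $r=1$ and $0\le\tau_1\le\tau_0$. Then
\begin{equation}\label{eq:limsup}
\limsup_{h\downarrow\tau_0}\,(h-\tau_0)\Gamma_1^*(h)\le\frac{\tau_0^3}6.
\end{equation}
There is also an absolute constant $C$ such that, for $\tau_0<h\le2\tau_0$,
\begin{equation}\label{eq:two}
\frac{\tau_0^2}{64}\,\frac{h-\tau_1}{h-\tau_0}\le\Gamma_1^*(h)\le C\tau_0^2\,\frac{h-\tau_1}{h-\tau_0}.
\end{equation}
Both upper bounds are obtained by the law~\eqref{eq:law} with a constant $k_p>0$ and with $k_a$, $k_v$ replaced by stable proper rational filters.
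\end{theorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

For $\tau_1=0$, the bounds~\eqref{eq:liminf} and~\eqref{eq:limsup} coincide, and $\Gamma_1^*(h)\sim\tau_0^3/(6(h-\tau_0))$.

\subsection{ACC and CACC with constant gains}
The gain region of~\cite{MPD} for the law~\eqref{eq:law} is defined by
\begin{equation}\label{eq:region}
2\tau_0\gamma\le1-k_a^2,\qquad2h\gamma-h^2k_p\ge2(1-k_a).
\end{equation}
These conditions are sufficient for admissibility. The best constant gains near $h=\tau_0$ lie outside this region.

\begin{theorem}\label{thm:const}
Let $\I=(0,\tau_0]$ and $h>\tau_0$.
\begin{enumerate}[(a)]
\item All gains in the region~\eqref{eq:region} satisfy $\Gamma\ge1/k_p\ge\tau_0h^3/(h-\tau_0)^2$.
\item Let $\Gamma^*_{\rm c}(h)$ be the infimum of $\Gamma$ over all admissible laws~\eqref{eq:law} with constant gains $k_a\ge0$ and $k_v,k_p>0$. Then
\[
\lim_{h\downarrow\tau_0}\,(h-\tau_0)^{3/2}\,\Gamma_{\rm c}^*(h)=\frac34\,\tau_0^{7/2}.
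\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we have $G(0)=1/k_p$, and~\eqref{eq:region} gives
\[
h^2k_p\le h(1-k_a^2)-2(1-k_a)=\frac{(h-1)^2}h-h\Bigl(k_a-\frac1h\Bigr)^2.
\]
For (b), see Appendix~\ref{app:B}.
\end{proof}

\subsection{CACC+ with $r$ predecessors}
With several predecessors, the controller may filter each of them differently, and (A3) is weaker than $\sum_l\|H_l\|_\infty\le1$. Neither freedom changes the constant.

\begin{theorem}\label{thm:plus}
Fix $r\ge1$ and let $\I=(0,\tau_0]$. No linear controller with $r$ predecessors is admissible at a headway $h<\tau_0/r$, and
\[
\lim_{h\downarrow\tau_0/r}\,(rh-\tau_0)\,\Gamma_r^*(h)=\frac{\tau_0^3}6.
\]
The limit is the same if the controllers are restricted to be rational and to satisfy $\sum_l\|H_l(\cdot\,;\tau)\|_\infty\le1$ for all $\tau\in\I$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

\section{Discussion}\label{sec:disc}

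The results can be read as a correction to the minimum employable headway. Let $r=1$ and $\I=(0,\tau_0]$, and require $\Gamma\le\Gamma_0$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the infimal headway over admissible linear controllers is
\[
\tau_0+(1+o(1))\frac{\tau_0^3}{6\Gamma_0},\qquad\Gamma_0\to\infty.
\]

The three exponents have a mechanical explanation, which we give with $\tau_0=1$. In the region~\eqref{eq:region}, the stiffness $k_p$ is $O(\eta^2)$. Constant gains outside it can raise the stiffness to order $\eta$, but the damping gain $\gamma$ must remain $O(\eta)$. This leaves a resonance peak of order $\eta^{-3/2}$. A filter can supply damping of order $\sqrt\eta$ near the resonance and withdraw it at higher frequencies, where the phase of the actuator is unknown.

For a sense of scale, take $\tau_0=0.5$~s as in~\cite{MPD}, and $h=0.505$~s. Every design in the region~\eqref{eq:region} has $\Gamma>2575~\mathrm{s}^2$. The leading terms for the best constant gains and the best linear controller are $187.5~\mathrm{s}^2$ and about $4.2~\mathrm{s}^2$. These last two numbers only evaluate the asymptotic formulas; they are not certified or simulated values at this headway.

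The lower bounds also apply to any platoon-wide gain that dominates the channel from $w_i$ to $\delta_i$. The upper bounds concern this channel. For $r=1$ they also control the effect of $w_i$ on each later spacing error $\delta_{i+n}$, whose transfer function $((1+hs)H_1-1)H_1^{n-1}G_\tau$ has norm at most $2\Gamma$. We do not bound the order of the filters. As in~\cite{MPD}, the first $r-1$ followers of a CACC+ platoon need separate laws.

\section{Conclusion}\label{sec:concl}

For identical vehicles under linear time-invariant feedback of measured motion, an actuation delay known only to lie in $(0,\tau_0]$ forces the disturbance gain to diverge at the limiting headway. The best possible behavior is $\tau_0^3/(6(rh-\tau_0))$. For CACC this improves on the gain region of~\cite{MPD} by a full power of $h-\tau_0$, using the same measurements. The exact constant for $0<\tau_1<\tau_0$ remains open, as does the corresponding question for nonlinear controllers that identify the delay.

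\appendix

\section{}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Delta=1-\tau_1$. Since $\Delta\le1-\tau_1^3$, the bounds~\eqref{eq:finite} give $1+\Delta/\eta\le64\Gamma$. This is the lower bound in~\eqref{eq:two}. We turn to the upper bounds.

\step1 We find a feedforward term for a given feedback term.

Let $K$ be real rational and stable, with $K=O(s)$ at infinity and $K(0)>0$. Suppose that $D_\tau$ has no zeros in $\Cb$ for $\tau\in[\tau_1,1]$. Define
\[
m(\omega)=\min_{\tau\in[\tau_1,1]}|D_\tau(j\omega)|,\qquad
J=\frac1\pi\int_0^\infty\log\frac{|D_1(j\omega)|^2}{m(\omega)^2}\,\frac{d\omega}{\omega^2}.
\]
We claim that for every $h>1+J$, some stable rational $F_1$ makes the controller admissible. Since
\begin{equation}\label{eq:modD}
|D_\tau(j\omega)|^2=\omega^4+|K(j\omega)|^2-2\omega^2\Re\bigl(K(j\omega)e^{-j\tau\omega}\bigr),
\end{equation}
the function $(m^2-K(0)^2)/(\omega^2(1+\omega^2))$ is even, extends continuously to $\omega=0$, and tends to $1$ at infinity. By Weierstrass' theorem, it can be approximated from below, within any $\rho>0$, by a polynomial $\Pi$ in $1/(1+\omega^2)$. Since $m/(1+\omega^2)$ is bounded away from zero, the rational function $S=K(0)^2+\omega^2(1+\omega^2)\Pi$ satisfies
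\[
1-C_K\rho\,\frac{\omega^2}{1+\omega^2}\le\frac{S(\omega)}{m(\omega)^2}\le1,
\]
with $C_K$ independent of $\rho$.

For small $\rho$, spectral factorization gives $S=|F(j\omega)|^2$, where $F$ is real rational, has no zeros or poles in $\Cb$, grows like $s^2$, and has $F(0)=K(0)$. Both $Q=F/D_1$ and $1/Q$ are bounded and analytic on $\Cb$, and $Q(0)=1$. Divide the Poisson formula
\[
\log Q(s)=\frac{2s}\pi\int_0^\infty\frac{\log|Q(j\omega)|}{s^2+\omega^2}\,d\omega,\qquad s>0,
\]
by $s$ and let $s\downarrow0$. This gives $-Q'(0)=J+O(\rho)$. Choose $\rho$ so small that $\theta:=h-1+Q'(0)>0$, and set $F_1=F/(1+\theta s)$. Then $|F_1(j\omega)|\le m(\omega)$, which is (A3). Also $H_1=F_1/(s^2e^{\tau s}+K)=1-hs+O(s^2)$ for $\tau=1$, and hence for all $\tau$, which is (A2). This proves the claim.

The resulting controller has the form~\eqref{eq:law}, with
\[
k_p=K(0),\qquad k_v(s)=\frac{K-k_p(1+hs)}s,\qquad k_a(s)=\frac{F_1-K+hk_ps}{s^2}.
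\]
The singularities at $0$ are removable, so both filters are stable and proper.

\step2 We choose the low-frequency shape of the feedback.

For $p\in\Cp$, let $g_0=(\sqrt{1+p^2/4}-p/2)^2$ be the root of $g_0+1/g_0=p^2+2$ with $|g_0|<1$. It extends continuously to $\Cb$ and vanishes at infinity. Define rational functions by $\phi_0=0$ and $\phi_{n+1}=1/(p^2+2-\phi_n)$. Induction gives
\[
\phi_n=g_0\frac{1-g_0^{2n}}{1-g_0^{2n+2}},\qquad\Im\phi_n(p)\le0\quad\text{if }\Re p>0,\ \Im p\ge0.
\]
Thus $\phi_n$ is analytic on $\Cp$ and tends to $g_0$ uniformly on each half-plane $\Re p\ge p_0>0$.

Fix $\sigma\in(0,1)$. Taking first $p_0$ small and then $n$ large, we obtain a stable rational function $k(p)=2-\phi_n(p+p_0)$ with $|k-(2-g_0)|\le\sigma$ on $\Cb$. Put $g=1/(p^2+k)$. Since $\Re(2-g_0)\ge1$ and $|p^2+2-g_0|=1/|g_0|\ge1$, we have
\begin{gather}
k(\infty)=2,\qquad\arg k(j\xi)\in[0,\pi/2]\quad(\xi\ge0),\label{eq:kprop}\\
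|g(p)|\le\frac1{1-\sigma},\qquad|g(p)|\le\frac C{1+|p|^2}\quad(p\in\Cb).\label{eq:gprop}
\end{gather}
For the rest of this proof, $C$ and implied constants depend only on the choice of $k$.

\step3 We define the feedback and bound its disturbance gain.

For $0<\eps\le1/2$ let $K(s)=\eps^2k(s/\eps)L(s)$, where $L$ is one of the lead factors
\[
L_a(s)=\frac{(1+(1+\eps)s/2)^2}{1+\eps s},\qquad L_b(s)=1+s.
\]
Both satisfy $|L(s)-1|\le|s|+|s|^2$ on $\Cb$, and
\begin{equation}\label{eq:phase}
\omega-\omega^3\le\arg L(j\omega)\le\pi/2,\qquad0\le\omega\le1.
\end{equation}
With $p=s/\eps$, the bounds~\eqref{eq:gprop} give, uniformly for $s\in\Cb$ and $\tau\in[0,1]$,
\begin{equation}\label{eq:Dapprox}
\eps^{-2}g(p)D_\tau(s)=1+k(p)g(p)\bigl(L(s)e^{-\tau s}-1\bigr)=1+O(\eps).
\end{equation}
So for small $\eps$, $D_\tau$ has no zeros in $\Cb$ and Step 1 applies. Since $sg(p)=O(\eps)$, we also get, for $h\le2$,
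\begin{equation}\label{eq:Gbound}
\Gamma\le\eps^{-2}\Bigl(\frac1{1-\sigma}+O(\eps)\Bigr).
\end{equation}

\step4 We estimate $J$.

From $\log x\le x-1$, \eqref{eq:modD} and~\eqref{eq:Dapprox},
\begin{equation}\label{eq:J}
J\le(1+O(\eps))\frac{2\eps^2}\pi\int_0^\infty\frac{|g(j\omega/\eps)|^2}{\eps^4}M(\omega)\,d\omega,
\end{equation}
where, with $k=k(j\omega/\eps)$ and $L=L(j\omega)$,
\[
M(\omega)=\max_{\tau\in[\tau_1,1]}\Re\bigl(kL(e^{-j\tau\omega}-e^{-j\omega})\bigr)
=\max_{\tau\in[\tau_1,1]}\int_\tau^1-\omega\Im\bigl(kLe^{-jt\omega}\bigr)\,dt.
\]
For $\omega\le1$, \eqref{eq:kprop} and~\eqref{eq:phase} place the argument of $kLe^{-jt\omega}$ in $[-\omega^3,\pi]$, so $M\le C\Delta\omega^4$. For $\omega\ge1$ we have $M\le C|L|\min(1,\Delta\omega)$. This is at most $C\omega^2$ for $L_a$ and at most $C\Delta\omega^2$ for $L_b$. Finally, $\eps^{-4}|g(j\omega/\eps)|^2\le C\omega^{-4}$.

With $L_b$ and $\sigma=1/2$, these estimates give absolute constants $C_1$ and $\eps_0$ such that $J\le C_1\Delta\eps^2$ and $\Gamma\le C_1\eps^{-2}$ for $\eps\le\eps_0$. The choice $\eps^{-2}=\eps_0^{-2}+2C_1\Delta/\eta$ makes $J<\eta$ and proves the upper bound in~\eqref{eq:two}.

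With $L_a$, the integrand in~\eqref{eq:J} is dominated by $C\min(1,\omega^{-2})$. For fixed $\omega>0$ and $\eps\to0$, we have $\eps^{-4}|g|^2\to\omega^{-4}$, $k\to2$ and $L\to L_0=(1+j\omega/2)^2$. Hence
\[
\limsup_{\eps\to0}M(\omega)\le2\bigl(|L_0|-\Re(L_0e^{-j\omega})\bigr)=4\Bigl(\sin\frac\omega2-\frac\omega2\cos\frac\omega2\Bigr)^2.
\]
Dominated convergence and the substitution $\omega=2u$ give
\[
\limsup_{\eps\to0}\frac J{\eps^2}\le\frac1\pi\int_0^\infty\frac{(\sin u-u\cos u)^2}{u^4}\,du=\frac16.
\]
The last integral is evaluated by Plancherel's theorem for the function $t\mathbf 1_{[-1,1]}(t)$.

Now take $\eps^2=6(1-\sigma)\eta$. For small $\eta$ we have $J<\eta$, so Step 1 gives a controller that is admissible at headway $1+\eta$. By~\eqref{eq:Gbound}, $\limsup\eta\Gamma\le1/(6(1-\sigma)^2)$. Letting $\sigma\downarrow0$ proves~\eqref{eq:limsup}.
\end{proof}

\section{}\label{app:B}

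\begin{proof}[Proof of Theorem~\ref{thm:const}(b)]
Put $b=2h\gamma-h^2k_p-2(1-k_a)$. Expanding $(|D_\tau|^2-|F_1|^2)/\omega^2$ shows that (A3) is equivalent to the nonnegativity of
\begin{equation}\label{eq:f}
f(\omega,\tau)=k_pb+(1-k_a^2)\omega^2-2\gamma\omega\sin\tau\omega+2k_p(1-\cos\tau\omega)
\end{equation}
for $\omega\ge0$ and $\tau\in(0,1]$.

\step1 We prove the lower bound.

Take a sequence of admissible gains with $\eta\downarrow0$. Letting $\omega\to0$ and $\omega\to\infty$ in~\eqref{eq:f} gives $b\ge0$ and $k_a\le1$. At $s=1$, inequality~\eqref{eq:keyreal} reads
\[
\frac{\gamma+k_p}{e+\gamma+k_p}\Bigl(1-\frac e3\Bigr)\le\eta.
\]
So $\gamma$ and $k_p$ are $O(\eta)$, and $b\ge0$ gives $1-k_a=O(\eta)$. Passing to a subsequence, we may assume that $(1-k_a,\gamma,k_p)/\eta\to(\alpha,\nu,\kappa)$.

Divide~\eqref{eq:f} by $\eta\omega^2$, let $\eta\to0$, and then let $\omega\to0$. This gives
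\[
2\alpha-2\nu\tau+\kappa\tau^2\ge0,\qquad0<\tau\le1.
\]
At $\tau=1$, the reverse inequality follows from $b\ge0$. The quadratic therefore vanishes at $\tau=1$ and has nonpositive slope there, so
\[
\zeta:=\nu-\kappa=\alpha-\kappa/2\ge0.
\]

Next let $\omega$ be the smallest positive solution of $\omega\sin\omega=hk_p$. Then $\omega^2=\kappa\eta+o(\eta)$. At this frequency $\gamma$ cancels from~\eqref{eq:f}, and
\[
0\le\frac{f(\omega,1)}{\omega^2}=(\cos\omega-k_a)\Bigl(\cos\omega+k_a-\frac{2\sin\omega}{h\omega}\Bigr)
=\eta^2\zeta\Bigl(2-\alpha-\frac\kappa6\Bigr)+o(\eta^2).
\]
Thus either $\zeta=0$ or $\zeta\le2-2\kappa/3$. The maximum of $\sqrt\kappa\,(2-2\kappa/3)$ is $4/3$, so in both cases $\sqrt\kappa\,\zeta\le4/3$. Finally, at $\omega=\sqrt{k_p}$,
\[
\frac1\Gamma\le|D_1(j\omega)|=|k_p(1-e^{j\omega})+j\gamma\omega|=\eta^{3/2}\bigl(\sqrt\kappa\,\zeta+o(1)\bigr).
\]
Hence $\liminf\eta^{3/2}\Gamma^*_{\rm c}\ge3/4$.

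\step2 We construct gains that satisfy (A3).

Fix $\alpha\in(1/2,11/6)$ and put $b_0=\alpha/3+1/12$. Take $k_a=1-\alpha\eta$ and $k_p=\eta$, and determine $\gamma$ from $b=b_0\eta^2$. Then
\[
\gamma=(\alpha+\tfrac12)\eta+O(\eta^2),\qquad1-k_a^2-2\gamma+k_p=(b_1-2b_0)\eta^2+O(\eta^3),
\]
where $b_1=(\alpha-1/2)(11/6-\alpha)>0$. In particular, $k_a$ and $k_v=\gamma-hk_p$ are positive for small $\eta$. Rewrite~\eqref{eq:f} as
\begin{align*}
f={}&k_pb+(1-k_a^2-2\gamma+k_p)\omega^2\\
&+2(\gamma-k_p)\,\omega(\omega-\sin\tau\omega)+k_p|1+j\omega-e^{j\tau\omega}|^2.
\end{align*}
For $\omega\le\omega_0\le1$, use $\sin\tau\omega\le\sin\omega$ and $|1+j\omega-e^{j\tau\omega}|\ge\sqrt{1+\omega^2}-1$. The last two terms then sum to at least $(b_0-O(\eta+\omega_0^2))\eta\omega^4$. With $y=\omega^2/\eta$, we obtain
\[
\eta^{-3}f\ge b_0(1-y)^2+b_1y-O(\eta+\omega_0^2)(1+y^2).
\]
This is positive for all $y\ge0$ once $\omega_0$ and $\eta$ are small. Fix such an $\omega_0$. For $\omega\ge\omega_0$, the ratio $(\omega-\sin\tau\omega)/\omega$ has a positive lower bound, uniformly in $\tau\in[0,1]$. The third term of $f$ is then at least a constant times $\eta\omega^2$ and dominates the second. Hence (A3) holds for small $\eta$.

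\step3 We verify internal stability and compute the gain.

Let $\tau\in[0,1]$ and $\omega\ge0$. If $|\omega^2-\eta|\ge\eta^{5/4}$, then for small $\eta$,
\[
|D_\tau(j\omega)|\ge|\omega^2-\eta|-\gamma\omega\ge\tfrac14\eta^{1/4}(\omega^2+\eta),
\]
so $|1+jh\omega|/|D_\tau|=O(\eta^{-5/4})$. At all other frequencies,
\[
|D_\tau(j\omega)|\ge\Im\bigl(e^{j\tau\omega}D_\tau(j\omega)\bigr)\ge\omega(\gamma-\omega^2)=\eta^{3/2}\bigl(\alpha-\tfrac12+o(1)\bigr).
\]
So $D_\tau$ has no imaginary zeros for $\tau\in[0,1]$. Since $D_0$ is a Hurwitz polynomial, the argument principle gives (A1). Condition (A2) holds because $k_p>0$. The same estimates give $\limsup\eta^{3/2}\Gamma\le1/(\alpha-1/2)$, and this bound tends to $3/4$ as $\alpha\uparrow11/6$.
\end{proof}

\section{}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:plus}]
For the upper bound, take the controller of Theorem~\ref{thm:upper} at headway $rh$. Use its feedforward term as $F_r$, and set $F_l=0$ for $l<r$. The result is rational, is admissible at headway $h$, and satisfies $\sum_l\|H_l\|_\infty\le1$. Its disturbance gain is no larger than before, because $|1+jh\omega|\le|1+jrh\omega|$.

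For the lower bound, consider any admissible controller. We will find a function $\bar G$ that can replace $G$ in~\eqref{eq:key} and~\eqref{eq:limit}.

\step1 We locate the propagation roots for $s\in\Cb$.

Let $W$ be a test actuator, and let $z_1,\dots,z_r$ be the roots of $z^r-\sum_lWQ_l^Wz^{r-l}$. By Newton's identities, $\sum_mz_m^n$ is a polynomial in the $WQ_l^W$ in which every monomial has at least $\lceil n/r\rceil$ factors. By Lemma~\ref{lem:test}, its quotient by $W^{\lceil n/r\rceil}$ is bounded and analytic, with modulus at most $r$ on the axis. Hence $|\sum_mz_m^n|\le r|W|^{n/r}$ on $\Cb$, and
\begin{equation}\label{eq:roots}
\max_m|z_m|=\limsup_{n\to\infty}\Bigl|\sum_mz_m^n\Bigr|^{1/n}\le|W(s)|^{1/r}.
\end{equation}

\step2 We recover the inequality~\eqref{eq:key}.

For $0<\rho\le1$ put
\[
P_\rho=1-\sum_l\rho^lWQ_l^W=\prod_m(1-\rho z_m),\qquad
E_\rho=1-\sum_l\Bigl(1-\frac lr\Bigr)\rho^lWQ_l^W.
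\]
Then $E_\rho=P_\rho-(\rho/r)\,\partial_\rho P_\rho$. Wherever all $\rho|z_m|<1$, it follows that
\[
\frac{E_\rho}{P_\rho}=\frac1r\sum_m\frac1{1-\rho z_m}
\]
has real part greater than $1/2$. At such points $|E_\rho|\ge|P_\rho|/2>0$ and $|1-P_\rho/E_\rho|\le1$.

For $\rho<1$ we thus have $|E_\rho|\ge(1-\rho)^r/2$ on $\Cb$. The function
\[
\frac{1-P_\rho/E_\rho}W=\frac1{E_\rho}\sum_l\frac lr\rho^lQ_l^W
\]
is therefore bounded and analytic. Its modulus is at most $1$ on the axis, and hence on $\Cb$. By~\eqref{eq:roots}, $E_1\neq0$ on $\Cp$, so we may let $\rho\uparrow1$ there. With
\[
\bar F=\sum_l\frac lrF_l,\qquad\bar K=K-\sum_l\Bigl(1-\frac lr\Bigr)F_l,
\]
the conclusion is that $\bar Q^W=\bar F/(s^2+\bar KW)$ is analytic on $\Cp$, with $|\bar Q^W|\le1$.

From now on, $z_m$, $P=P_1$, $E=E_1$ and $\bar Q$ refer to the actuator $e^{-s}$, and $H_l=H_l(\cdot\,;1)$. Put $\Lambda=\sum_llH_l(0)\ne0$. By (A2), $P=h\Lambda s+O(s^2)$ and $E(0)=\Lambda/r$. Hence
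\[
\bar Q=e^s(1-P/E)=1-\eta s+O(s^2).
\]
Since $|\bar Q|\le1$, we have $\eta\ge0$, which is the first assertion of the theorem. Define
\[
\bar G=\frac GE=\frac1{s^2+\bar Ke^{-s}},\qquad\bar T=1-s^2\bar G.
\]
Then $\bar Q=\bar Q^W\bigl(1+\bar T(We^s-1)\bigr)$ for every test actuator $W$. By (P2), inequality~\eqref{eq:key} holds with $\bar T$ and $\bar Q$ in place of $T$ and $Q$.

\step3 We show that $E(\sqrt\eta\,p)\to1$ locally uniformly on $\Cp$, along any sequence of admissible controllers with $\eta>0$ and $\eta\to0$.

The numbers $q_m=e^{s/r}z_m$ lie in the closed unit disc by~\eqref{eq:roots}. They are the roots of $q^r-\sum_lA_lq^{r-l}$, where $A_l=e^{ls/r}H_l$. Condition (A3) and the maximum principle give $|e^sH_l|\le\binom rl$ on $\Cb$. Therefore
\begin{equation}\label{eq:Al}
|A_l(s)|\le\binom rle^{-(1-l/r)s},\qquad s>0.
\end{equation}
Consider
\[
\Phi=\frac1r\sum_m\frac1{1-q_m}=\frac{1-\sum_l(1-l/r)A_l}{1-\sum_lA_l}.
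\]
By (A2), the denominator is $\eta\Lambda s/r+O(s^2)$ near $0$, while the numerator tends to $\Lambda/r$. So $\Phi$ is meromorphic and $s\Phi(s)\to1/\eta$ as $s\to0$. Away from the zeros of the denominator we have $\Re\Phi\ge1/2$. Hence $\Phi$ has no poles in $\Cp$ and is positive real.

In the remaining estimates, implied constants depend only on $r$. Property (P1) gives $\Phi(s)\ge1/(\eta s)$ for $s>0$, and so $1-\sum_lA_l(s)=O(\eta s)$. At $s_0=\eta^{-1/8}$, this and~\eqref{eq:Al} give
\begin{equation}\label{eq:s0}
A_l(s_0)=O(\eta)\quad(l<r),\qquad A_r(s_0)=1+O(\eta^{7/8}).
\end{equation}
The function $\Psi=\sum_m(1-q_m^r)$ is positive real. By Newton's identities and~\eqref{eq:s0}, $\Psi(s_0)=O(\eta^{7/8})$. Applying (P1) again,
\[
\Psi(s)\le\frac{s_0\Psi(s_0)}s=O(\eta^{1/12}),\qquad\eta^{2/3}\le s\le s_0.
\]
Since $|1-q^r|^2\le2\Re(1-q^r)$ for $|q|\le1$, every $q_m$ is within $o(1)$ of an $r$th root of unity, uniformly on this interval. At $s_0$ there is exactly one $q_m$ near each root of unity, by~\eqref{eq:s0}. The roots depend continuously on $s$, so this holds on the whole interval. Consequently $A_l=o(1)$, and hence $H_l=o(1)$, uniformly there for $l<r$.

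It follows that $E=1-\sum_{l<r}(1-l/r)H_l$ satisfies $E(\sqrt\eta\,p)\to1$ for every real $p>0$. Since $|E|\le2^r$ on $\Cp$, Vitali's theorem gives locally uniform convergence.

\step4 We conclude.

Suppose that $\eta\downarrow0$ and $\eta\Gamma\to\beta<\infty$. By Step 3 and Montel's theorem, \eqref{eq:limit} holds for $\bar G=G/E$ along a subsequence. Steps 3 and 4 in the proof of Theorem~\ref{thm:lower} used only~\eqref{eq:key} and~\eqref{eq:limit}. They therefore apply to $\bar G$ and give $\beta\ge2c=1/6$.
\end{proof}

\end{document}
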